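\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^\top}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A $1/n$ barrier for closed-form descriptions of the valid parameter space of a bivariate Gaussian Markov random field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian Markov random field (GMRF) has to be fitted over its valid parameter space, the set on which its precision matrix is positive-definite. For a bivariate GMRF on a lattice with $n=n_1n_2$ sites, Molinaro and Furrer approximated this set by means of toroidal boundary conditions and numerically observed an error of order $1/n$. We prove lower bounds of the same order for all closed forms. By a closed form we mean one finite formula built from real constants, arithmetic, the exponential, trigonometric functions of bounded argument, and quantifiers over the reals. Every such formula misclassifies a set of parameters whose volume is at least of order $1/n$, unless the limiting aspect ratio of the lattice lies in a locally finite set depending on the formula. The same holds for the error in the minimum eigenvalue at almost every fixed parameter. The main step is to prove that the first Dirichlet eigenvalue of a non-rectangular parallelogram, as a function of one side, satisfies no algebraic differential equation. On square lattices, we obtain a worst-case bound of order $1/n$ even if the constants of the formula depend arbitrarily on the lattice. Finally, for almost every parameter and bounded aspect ratios, we prove that the toroidal error has exact order $1/n$ and eventually produces no false positives.
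\end{abstract}

\section{Introduction}
Hierarchical models for data on a lattice usually describe spatial dependence through a latent field $z\mid\theta\sim\mathcal N(0,Q(\theta)^{-1})$ with a sparse precision matrix (see \cite{RH}). Both a prior on $\theta$ and the maximization of a likelihood require the set of parameters for which $Q(\theta)$ is positive-definite. Diagonal dominance describes only part of this set, and a Cholesky factorization decides one parameter value at a time. It is therefore desirable to have a formula for the set, or at least a formula whose error decays quickly as the lattice grows.

Molinaro and Furrer \cite{MF} studied this question for the bivariate model of Sain, Furrer and Cressie \cite{SFC}, which was designed for the output of regional climate models. Apart from two scale parameters, which do not affect definiteness, the model depends on $\theta=(\phi,\rho_{11},\rho_{12},\rho_{21},\rho_{22})\T$. On a lattice with $n=n_1n_2$ sites, its valid parameter space is
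\[
\Theta_{n_1,n_2}=\{\theta\in\R^5\mid\lambda_{n_1,n_2}(\theta)>0\},
\]
where $\lambda_{n_1,n_2}(\theta)$ is the minimum eigenvalue of the precision matrix. The spectrum is explicit if $\rho_{12}=\rho_{21}$. In general, it is proved in \cite{MF} that toroidal boundary conditions change the minimum eigenvalue by $o(1)$. Simulations in that paper suggest that the change has order $1/n$ and is eventually a decrease.

One may hope to do better. In the symmetric case, replacing the number $2$ by $\cos\frac{\pi}{n_1+1}+\cos\frac{\pi}{n_2+1}$ in the limiting formula removes the error completely. The goal of this paper is to show that, in the asymmetric model, no correction of this kind even improves the order. For a large class of formulas, the set of misclassified parameters has volume at least of order $1/n$, at all limiting aspect ratios $n_2/n_1$ outside a locally finite set. The obstruction lies in the coefficient of $1/n$, which for almost every $\theta$ is given by the first Dirichlet eigenvalue of a non-rectangular parallelogram. We prove that this eigenvalue is a differentially transcendental function of the side length.

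In Section~\ref{s:model}, we recall the model, compute the coefficient of $1/n$, and define closed forms. In Section~\ref{s:main}, we state the lower bound, compare it with the literature, and prove it. In Section~\ref{s:rate}, we show that the bound is attained and prove the two numerical observations of \cite{MF} for almost every $\theta$ and bounded aspect ratios. We also treat formulas with periodic terms, and square lattices. Section~\ref{s:disc} describes what remains open.

\section{The Model and Preliminary Results}\label{s:model}
Throughout, $n_1,n_2\ge3$. Let $J_m$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere, and let $W=I_{n_2}\otimes J_{n_1}+J_{n_2}\otimes I_{n_1}$. The precision matrix of \cite{MF} is
\[
Q_{n_1,n_2}(\theta)=A\otimes I+B\otimes W+B\T\otimes W\T,\qquad
A=\begin{pmatrix}1&\phi\\ \phi&1\end{pmatrix},\quad
B=\begin{pmatrix}\rho_{11}&\rho_{12}\\ \rho_{21}&\rho_{22}\end{pmatrix}.
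\]
Its diagonal entries equal one and every parameter is an off-diagonal entry, so $\Theta_{n_1,n_2}\subset[-1,1]^5$. Since $Q_{n_1,n_2}(\theta)-I$ is linear in $\theta$,
\begin{equation}\label{e:ray}
\lambda_{n_1,n_2}(s\theta)=1-s\,(1-\lambda_{n_1,n_2}(\theta)),\qquad s\ge0.
\end{equation}
Thus the ray through a unit vector $\theta$ leaves $\Theta_{n_1,n_2}$ at distance $(1-\lambda_{n_1,n_2}(\theta))^{-1}\le\sqrt5$.

We regard $u\in\C^{2n}$ as a family of vectors $u_k\in\C^2$ indexed by the sites, and set $U(\xi)=(2\pi)^{-1}\sum_ku_ke^{-ik\cdot\xi}$. With integrals over $(\R/2\pi\Z)^2$, we have $\|u\|^2=\int|U|^2$ and
\begin{equation}\label{e:symbol}
u^*Q_{n_1,n_2}u=\int U^*fU,\qquad f(\xi)=A+wB+\bar wB\T,\qquad w=e^{i\xi_1}+e^{i\xi_2}.
\end{equation}
Write $r_\pm=\rho_{11}\pm\rho_{22}$, $s_\pm=\rho_{12}\pm\rho_{21}$ and $w=a+ib$. The eigenvalues of $f$ differ by $2\|v(w)\|$, and the smaller one is $\Phi(w)$, where
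\[
v(w)=(r_-a,\ \phi+s_+a,\ s_-b),\qquad\Phi(w)=1+r_+a-\|v(w)\|.
\]
Since $\Phi$ is concave, its minimum over $|w|\le2$ is $C(\theta)=\min_\alpha\Phi(2e^{i\alpha})$.

Let $\chi=\cos\frac{\pi}{n_1+1}+\cos\frac{\pi}{n_2+1}$. The unit vector $x\in\C^n$ with entries proportional to $e^{i\alpha(k_1+k_2)}\sin\frac{\pi k_1}{n_1+1}\sin\frac{\pi k_2}{n_2+1}$ satisfies $x^*Wx=\chi e^{i\alpha}$. Hence $\lambda_{n_1,n_2}\le\Phi(\chi e^{i\alpha})\le\Phi(2e^{i\alpha})+2\|B\|(2-\chi)$. Together with (\ref{e:symbol}), this gives
\begin{equation}\label{e:upper}
0\le\lambda_{n_1,n_2}(\theta)-C(\theta)\le\pi^2\|B\|\,(n_1^{-2}+n_2^{-2}).
\end{equation}

We call $\theta$ \emph{regular} if $\rho_{11}\ne\rho_{22}$, $\rho_{12}\neq\rho_{21}$, and $\alpha\mapsto\Phi(2e^{i\alpha})$ has a positive second derivative at each global minimum. The first two conditions give $v(w)\neq0$ for $w\ne0$, so that $\Phi$ is a simple eigenvalue and is analytic there.

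\begin{lemma}\label{l:regular}
The parameters that are not regular lie in the zero set of a non-zero homogeneous polynomial. If $\theta$ is regular, the smaller eigenvalue of $f$ has finitely many minimizers. At each minimizer $\xi^*$, its value at $\xi^*+\eta$ is $C(\theta)+q(\eta)+O(|\eta|^3)$, where
\[
q(\eta)=\kappa\,(\eta_1^2+\eta_2^2-2t\eta_1\eta_2),\qquad\kappa>0,\quad0<t<1.
\]
\end{lemma}
\begin{proof}
Assume $r_-s_-\ne0$. We have $\Phi(2e^{i\alpha})=\Psi(2\cos\alpha)$, where
\[
\Psi(a)=1+r_+a-\sqrt{R(a)},\qquad R(a)=r_-^2a^2+(\phi+s_+a)^2+s_-^2(4-a^2).
\]
All critical points in $\alpha$ are non-degenerate if $\Psi'(\pm2)\neq0$ and $\Psi''$ has no zero. Now $\Psi''=d/(4R^{3/2})$, where $d=R'^2-2RR''$ does not depend on $a$. The first claim therefore holds for the polynomial $r_-s_-\,d\prod_\pm\big(4r_+^2R(\pm2)-R'(\pm2)^2\big)$.

Let $\theta$ be regular. The concave function $\Phi$ is not constant on $|w|\le2$, so it attains its minimum only on $|w|=2$. The minimizers are thus finitely many points $(\alpha,\alpha)$. Near such a point,
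\[
w=e^{i\alpha}\big(2+i(\eta_1+\eta_2)-\tfrac12|\eta|^2\big)+O(|\eta|^3).
\]
At $2e^{i\alpha}$, the first tangential derivative of $\Phi$ vanishes. Let $-g_1$ be the radial derivative and $-g_2$ the second derivative along the tangent line. Then $q(\eta)=\frac12g_1|\eta|^2-\frac12g_2(\eta_1+\eta_2)^2$. Here $g_2=\|v\times v'\|^2/\|v\|^3$, with $v=v(2e^{i\alpha})$ and $v'=(-r_-\sin\alpha,-s_+\sin\alpha,s_-\cos\alpha)$. The second component of $v\times v'$ is $-2r_-s_-$, so $g_2>0$. Regularity gives $q(1,1)=g_1-2g_2>0$. The second claim follows with $\kappa=(g_1-g_2)/2$ and $t=g_2/(g_1-g_2)$.
\end{proof}

For $\sigma,b>0$, let $E_\sigma(b)$ be the first Dirichlet eigenvalue of $-\Delta$ on the parallelogram
\[
P_\sigma(b)=\{(x,y)\mid0<y<\pi,\ 0<x+\sigma y<b\}.
\]
This eigenvalue is simple. After a linear change of variables to a fixed square, analytic perturbation theory \cite[Ch.~VII]{Kato} shows that $E_\sigma$ is analytic on $(0,\infty)$.

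For $q$ as in Lemma~\ref{l:regular}, let $\Lambda_q(\ell)$ be the minimum of $\int q(\nabla\varphi)/\int\varphi^2$ over $H_0^1(\Omega_\ell)$, where $\Omega_\ell=(0,1)\times(0,\ell)$. The substitution $y=\pi x_1$, $x=\pi(x_2+tx_1)/\sqrt{1-t^2}$ turns $q(\nabla\varphi)$ into $\pi^2\kappa|\nabla\varphi|^2$ and $\Omega_\ell$ into a parallelogram. It gives
\begin{equation}\label{e:para}
\Lambda_q(\ell)=\pi^2\kappa\,E_\sigma\Big(\frac{\pi\ell}{\sqrt{1-t^2}}\Big),\qquad\sigma=\frac{t}{\sqrt{1-t^2}}>0.
\end{equation}
Let $\Lambda_\theta(\ell)$ be the smallest of these values over the minimizers $\xi^*$. We say that a sequence of lattices \emph{has ratio} $\ell\in(0,\infty)$ if $n_1\to\infty$ and $n_2/n_1\to\ell$. The next lemma is a matrix-valued version of classical results (see \cite{Widom}); we include the proof for completeness.

\begin{lemma}\label{l:two}
If $\theta$ is regular, then $n_1^2\,(\lambda_{n_1,n_2}(\theta)-C(\theta))\to\Lambda_\theta(\ell)$ along every sequence with ratio $\ell$.
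\end{lemma}
\begin{proof}
Write $m=n_1$ and fix a minimizer $\xi^*$. Choose a vector $p$ of trigonometric polynomials that agrees up to $O(|\eta|^2)$ with an analytic unit eigenvector for the smaller eigenvalue of $f(\xi^*+\eta)$. Then $p^*(f-CI)p=q(\eta)+O(|\eta|^3)$. For real $\varphi\in C_c^\infty(\Omega_\ell)$ and large $m$, the function
\[
U(\xi)=p(\xi)\,m^{-2}\sum_k\varphi(k/m)e^{-ik\cdot(\xi-\xi^*)}
\]
corresponds to a vector supported on the lattice. Put $\xi=\xi^*+\zeta/m$. By Poisson summation, the factor multiplying $p$ converges to the Fourier transform of $\varphi$. It is also $O((1+|\zeta|)^{-3})$ on $[-\pi m,\pi m]^2$, uniformly in $m$. Dominated convergence in (\ref{e:symbol}) gives $\limsup m^2(\lambda_{n_1,n_2}-C)\le\int q(\nabla\varphi)/\int\varphi^2$, which proves the upper bound.

For the lower bound, let $u$ be a unit eigenvector for $\lambda_{n_1,n_2}$, and pass to a subsequence along which the lower limit is attained. For each minimizer, $m^{-1}U(\xi^*+\zeta/m)$ is the unitary Fourier transform of the measure $m^{-1}\sum_ku_ke^{-ik\cdot\xi^*}\delta_{k/m}$, whose total variation is at most $\sqrt n/m$. Along a further subsequence, these measures converge weakly to a measure supported in $\overline{\Omega_\ell}$, and their transforms converge locally uniformly to its transform $G_{\xi^*}$.

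The smaller eigenvalue of $f-CI$ is at least a constant times the squared distance to the minimizers. By (\ref{e:upper}), the mass of $|U|^2$ at distance more than $r/m$ from them is therefore $O(r^{-2})$, uniformly in $m$. Letting first $m$ and then $r$ tend to infinity, we obtain
\[
\sum_{\xi^*}\int|G_{\xi^*}|^2=1,\qquad\sum_{\xi^*}\int q_{\xi^*}|G_{\xi^*}|^2\le\liminf m^2(\lambda_{n_1,n_2}-C).
\]
Each limit measure is thus a function in $H^1(\R^2)$ supported in $\overline{\Omega_\ell}$, so its components lie in $H_0^1(\Omega_\ell)$. Hence the second sum is at least $\Lambda_\theta(\ell)$.
\end{proof}

It remains to specify the competing formulas. We call a set or a function \emph{closed-form} if it is first-order definable, with arbitrary real constants, in the structure $(\R,+,\cdot,<,\exp,\sin|_{[0,\pi]})$. This allows arithmetic, real powers, exponentials, logarithms, inverse trigonometric functions, and trigonometric functions of bounded argument. It also allows case distinctions, roots of equations, limits, and infima and suprema over real variables. Examples are $C(\theta)$ and $\chi$. The definition does not provide integrals, or sums and minima over an integer range that grows with the lattice. We use two known facts.
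\begin{enumerate}
\item[(F1)] The structure is o-minimal, that is, its definable subsets of $\R$ are finite unions of points and intervals. This remains true when all analytic functions restricted to compact boxes are added \cite{DM}. In particular \cite[Chs.~3--4]{D98}, closed-form sets have cell decompositions, the members of a closed-form family have a bounded number of connected components, and $\dim(\overline X\setminus X)<\dim X$ for non-empty closed-form $X$.
\item[(F2)] The structure is model complete (\cite{D88,DM}; see also \cite[Theorem~B]{DS}). Consequently, every closed-form set is a coordinate projection of the zero set in some $\R^N$ of an element of the ring $\mathcal O=\R[u_i,e^{u_i},\sin u_i,\cos u_i:1\le i\le N]$.
\end{enumerate}
Finally, an analytic function $g$ on an interval is \emph{differentially algebraic} if $\mathcal P(x,g,g',\dots,g^{(r)})=0$ for some non-zero polynomial $\mathcal P$. Equivalently, $g$ and its derivatives generate a field of finite transcendence degree. By analyticity, it suffices to check this on a subinterval.

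\section{The Main Result}\label{s:main}
Given an error $e(n_1,n_2)\ge0$, we call $\ell$ \emph{exceptional} if $n\,e(n_1,n_2)\to0$ along at least one sequence with ratio $\ell$. If $\ell$ is not exceptional, there is $c>0$ such that $e(n_1,n_2)\ge c/n$ for all large lattices with $n_2/n_1$ close to $\ell$. A subset of $(0,\infty)$ is \emph{locally finite} if it has finitely many points in each compact subinterval.

\begin{theorem}\label{t:main}
The set of exceptional ratios is locally finite for each of the following errors.
\begin{enumerate}
\item $e(n_1,n_2)=|\lambda_{n_1,n_2}(\theta)-F(n_1,n_2)|$, where $\theta$ is regular and $F:\R^2\to\R$ is closed-form. The function $F$ may depend on $\theta$ in any way.
\item $e(n_1,n_2)=\vol(S_{n_1,n_2}\,\triangle\,\Theta_{n_1,n_2})$, where $S\subset\R^2\times\R^5$ is closed-form and $S_{n_1,n_2}$ is its fiber over $(n_1,n_2)$.
\end{enumerate}
\end{theorem}

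We will derive this from the following result.

\begin{theorem}\label{t:para}
For every $\sigma>0$, the function $b\mapsto E_\sigma(b)$ is not differentially algebraic.
\end{theorem}

For $\sigma=0$ the eigenvalue is $1+\pi^2/b^2$, so rectangles are the only exception among parallelograms. Before the proofs, we relate the two theorems to earlier work.

\begin{remark}
\begin{enumerate}
\item The speed at which extreme eigenvalues of Toeplitz matrices and convolution operators approach their limit has been studied extensively, also in several dimensions and for matrix-valued symbols \cite{Widom,BG,Serra}. Those results estimate the distance to one number, here $C(\theta)$. Negative results such as \cite{ST} concern preconditioning by circulant-like matrix algebras. Neither type of result rules out an explicit correction term.
\item McCartin \cite{McC} discusses which polygons have trigonometric eigenfunctions. This does not decide whether an eigenvalue has a formula. In numerical work such as \cite{Jones}, the eigenvalues of most polygons are treated as having no closed form, but we know of no earlier proof for parallelograms.
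\item For domains with a long cylindrical part, expansions in powers of the inverse length are known through matching with solutions on a half-infinite domain \cite{Grieser,CN}. We use this method too, but our argument depends on the exponentially small terms. The idea of excluding a differential equation through rationally independent exponents is due to Ostrowski \cite{Ost}, who applied it to Dirichlet series. Our task is to show that infinitely many such exponents actually occur, for every $\sigma>0$.
\end{enumerate}
\end{remark}

Fix $\sigma>0$. The parallelogram has an obtuse angle $\pi/\nu$ at the origin, with $1<\nu<2$. Consider a positive $H^1$ solution of $-\Delta u=\lambda u$, $\lambda>0$, near this corner that vanishes on both sides. Separation of variables in polar coordinates gives the Bessel expansion $u=\sum_{k\ge1}c_kJ_{k\nu}(\sqrt\lambda\,r)\sin(k\nu\vartheta)$, and positivity gives $c_1>0$. Hence
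\begin{equation}\label{e:corner}
u=c\,r^\nu\sin(\nu\vartheta)+o(r^\nu)\quad\text{as }r\to0,\qquad c>0.
\end{equation}

Write $b=2L+\pi\sigma$ with $L$ large. Then $P_\sigma(b)$ consists of the rectangle $(0,2L)\times(0,\pi)$, the triangle $T=\{0<y<\pi,\ -\sigma y<x<0\}$, and a congruent triangle at the other end. Let $\mathcal V$ be the space of functions in $H^1(T)$ that vanish on the two non-vertical sides. We set
\[
e_j(y)=\sqrt{2/\pi}\,\sin jy,\qquad u_j=\int_0^\pi u(0,y)e_j(y)\,dy,\qquad\mu_j=\sqrt{j^2-1}.
\]
Extend $u\in\mathcal V$ by zero to $(-\infty,0)\times(0,\pi)$, and apply the inequality $j|g(0)|^2\le\int_{-\infty}^0(|g'|^2+j^2|g|^2)$ to its sine coefficients. This gives $\sum_jj|u_j|^2\le\int_T|\nabla u|^2$. Let $\mathcal B$ be the Banach space of bounded complex sequences indexed by $j\ge2$. For $(\lambda,\tau)$ near $(1,0)$ in $\C\times\mathcal B$, the symmetric bilinear form
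\[
a_{\lambda,\tau}(u,v)=\int_T(\nabla u\cdot\nabla v-\lambda uv)+\sum_{j\ge2}\sqrt{j^2-\lambda}\;\frac{1+\tau_j}{1-\tau_j}\,u_jv_j
\]
is therefore bounded on $\mathcal V$ and holomorphic in $(\lambda,\tau)$.

One-dimensional Poincar\'e inequalities give $\int_T|\partial_yu|^2\ge\int_T|u|^2$ and $\int_T|\partial_xu|^2\ge c\int_T|u|^2$ with $c>0$. Thus $a_{1,0}$ is coercive on real functions. Near $(1,0)$ there is then a unique $\psi^{\lambda,\tau}\in\mathcal V$ with
\begin{equation}\label{e:psi}
a_{\lambda,\tau}(\psi^{\lambda,\tau},v)=v_1\qquad\text{for all }v\in\mathcal V,
\end{equation}
and $\Xi(\lambda,\tau)=\psi_1^{\lambda,\tau}$ is holomorphic. The function $\psi=\psi^{1,0}$ is real and non-zero. Taking $v=\psi$ in (\ref{e:psi}) and in its derivative with respect to $\tau_j$, we find
\begin{equation}\label{e:Xi}
\psi_1>0,\qquad\frac{\partial\Xi}{\partial\tau_j}(1,0)=-2\mu_j\psi_j^2.
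\end{equation}

\begin{lemma}\label{l:exact}
Let $z(L)=L\sqrt{E_\sigma(2L+\pi\sigma)-1}$. There is a bounded holomorphic function $Z(h,X)$ near the origin of $\C\times\mathcal B$ such that, for all large $L$,
\[
z(L)=Z\big(1/L,\,(e^{-2\mu_jL})_{j\ge2}\big).
\]
Moreover, $\dfrac{\partial Z}{\partial X_j}(h,0)=(-1)^j\pi\mu_j\psi_j^2\,h+O(h^2)$ for every $j\ge2$.
\end{lemma}
\begin{proof}
Put $h=1/L$, $\lambda=1+h^2z^2$ and $\gamma_j=\sqrt{j^2-\lambda}$. Comparison with the inscribed and circumscribed rectangles gives $z<\pi/2$ and $z\to\pi/2$. The positive eigenfunction $u$ is invariant under $(x,y)\mapsto(2L-x,\pi-y)$. In the rectangle, its $j$th sine coefficient is therefore a multiple of $\cos(hz(L-x))$ for $j=1$, of $\cosh(\gamma_j(L-x))$ for odd $j\ge3$, and of $\sinh(\gamma_j(L-x))$ for even $j$.

Extend $v\in\mathcal V$ by even reflection across $x=0$ and then by zero, and use it as a test function. Integrating by parts in the rectangle, mode by mode, we obtain
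\[
a_{\lambda,\tau}(u,v)=hz\tan(z)\,u_1v_1,\qquad\tau_j=(-1)^je^{-2\gamma_jL}.
\]
By (\ref{e:psi}), $u=hz\tan(z)\,u_1\psi^{\lambda,\tau}$ on $T$. Since $u_1>0$, it follows that
\begin{equation}\label{e:secular}
\cot z=hz\,\Xi(1+h^2z^2,\tau).
\end{equation}
With $X_j=e^{-2\mu_jL}$, the identity $\mu_j^2-\gamma_j^2=h^2z^2$ gives
\[
\tau_j=(-1)^jX_j\exp\bigg(\frac{2hz^2}{\mu_j+(\mu_j^2-h^2z^2)^{1/2}}\bigg).
\]
This expression is a holomorphic map of $(z,h,X)$ into $\mathcal B$ near $(\pi/2,0,0)$. For $h=0$, equation (\ref{e:secular}) has the simple root $z=\pi/2$. The holomorphic implicit function theorem yields a unique nearby root $Z(h,X)$, and
\[
Z(h,X)=\frac\pi2-\frac\pi2\,h\,\Xi\big(1,((-1)^jX_j)_j\big)+O(h^2).
\]
The last claim follows from (\ref{e:Xi}).
\end{proof}

We call $j\ge2$ \emph{primitive} if $\mu_j$ is not a rational linear combination of $\mu_2,\dots,\mu_{j-1}$.

\begin{lemma}\label{l:modes}
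There are infinitely many primitive $j$ with $\psi_j\neq0$.
\end{lemma}
\begin{proof}
We first show that the non-primitive integers have density zero. Square roots of distinct squarefree integers are rationally independent. If $j$ is not primitive, the squarefree part $D$ of $j^2-1$ has therefore already occurred at a smaller index. So $j+\mu_j$ corresponds to a non-fundamental solution of Pell's equation $x^2-Dy^2=1$, and $j+\mu_j=(i+\mu_i)^k$ for some integers $i,k\ge2$. Since $i^k<2j$, there are $O(\sqrt N\log N)$ such $j$ up to $N$.

Next, extend $\psi$ to the half-strip $\Pi=\{0<y<\pi,\ x>-\sigma y\}$ by
\[
\psi(x,y)=(\psi_1+x)\,e_1(y)+\sum_{j\ge2}\psi_je^{-\mu_jx}e_j(y),\qquad x\ge0.
\]
Equation (\ref{e:psi}) says that this is a weak solution of $-\Delta\psi=\psi$ in $\Pi$ with zero boundary values. In particular, $\psi$ is analytic inside $\Pi$. Since $|e_j|\le je_1$, it is positive for large $x$. Its negative part $\psi^-$ is thus an admissible test function, which gives $\int|\nabla\psi^-|^2=\int|\psi^-|^2$. But $\int|\partial_y\psi^-|^2\ge\int|\psi^-|^2$, so $\partial_x\psi^-=0$ and $\psi^-=0$. The strong maximum principle gives $\psi>0$, and (\ref{e:corner}) yields
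\begin{equation}\label{e:trace}
\psi(0,y)\sim c\,y^\nu\quad\text{as }y\downarrow0,\qquad c>0.
\end{equation}

Suppose that the lemma fails. Then the exponents occurring in $H(\zeta)=\sum_{j\geq1}\psi_j\zeta^j$ have density zero. This series converges in the unit disk. Up to a constant factor, its imaginary part is the Poisson integral of the odd extension of $\psi(0,\cdot)$, which is analytic near $y=\pi/2$. By the reflection principle, $H$ continues analytically across $\zeta=i$. Fabry's gap theorem \cite[Ch.~11]{Remmert} states that a power series whose exponents have density zero cannot be continued across any point of its circle of convergence. Hence $H$ has radius of convergence greater than one. Then $\psi(0,y)$ extends analytically across $y=0$, which contradicts (\ref{e:trace}) because $1<\nu<2$.
\end{proof}

Let $\mathcal M$ be the set of finite combinations of the numbers $2\mu_j$, $j\ge2$, with non-negative integer coefficients. It has finitely many elements in each bounded interval. Let $\mathcal K$ be the field of germs of meromorphic functions at $L=\infty$. The formal series $\sum_{\beta\in\mathcal M}c_\beta(L)e^{-\beta L}$ with $c_\beta\in\mathcal K$ form a differential ring. The following lemma is Ostrowski's argument \cite{Ost} in this ring.

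\begin{lemma}\label{l:ost}
If $\hat z=\sum_\beta c_\beta e^{-\beta L}$ satisfies a non-trivial algebraic differential equation over $\mathcal K$, then $c_{2\mu_j}=0$ for all but finitely many primitive $j$.
\end{lemma}
\begin{proof}
Write $\mathcal P(\hat z)$ for $\mathcal P(\hat z,\hat z',\dots,\hat z^{(r)})$. Choose a non-zero $\mathcal P\in\mathcal K[Y_0,\dots,Y_r]$ of least total degree with $\mathcal P(\hat z)=0$, and let $\mathcal P_i=\partial\mathcal P/\partial Y_i$. By minimality, the series $\mathcal P_i(\hat z)$ are not all zero. Let $\beta_0$ be the least exponent occurring in any of them, and let $p_i\in\mathcal K$ be the coefficient of $e^{-\beta_0L}$ in $\mathcal P_i(\hat z)$.

Let $j$ be primitive with $\beta=2\mu_j>\beta_0$. Write $\hat z=z_0+z_1$, where $z_0$ consists of the terms with exponent less than $\beta$. Taylor's formula gives
\[
0=\mathcal P(z_0)+\sum_i\mathcal P_i(z_0)\,z_1^{(i)}+(\text{terms with exponents at least }2\beta).
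\]
Both $\beta_0$ and all exponents of $\mathcal P(z_0)$ lie in the rational span of $\mu_2,\dots,\mu_{j-1}$. So $\beta_0+\beta$ does not occur in $\mathcal P(z_0)$. Moreover, $\mathcal P_i(z_0)$ and $\mathcal P_i(\hat z)$ agree at exponents less than $\beta$. The terms with exponent $\beta_0+\beta$ therefore give
\[
\sum_{i=0}^rp_i\,(c_\beta e^{-\beta L})^{(i)}=0.
\]
This is a non-trivial linear differential equation for $c_\beta e^{-\beta L}$, and it does not depend on $j$. Non-zero functions $c_\beta e^{-\beta L}$ with distinct $\beta$ are linearly independent, so at most $r$ of them can solve it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:para}]
Lemma~\ref{l:exact} extends $z$ holomorphically to a right half-plane. Replacing $X_j$ by zero for all $j\ge J$ changes $Z$ by $O(e^{-2\mu_J\operatorname{Re}L})$. Taylor expansion in the remaining variables shows that, for every $N$,
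\[
z(L)=\sum_{\beta\in\mathcal M,\ \beta<N}c_\beta(L)e^{-\beta L}+O(e^{-N\operatorname{Re}L}),
\]
where the $c_\beta$ are holomorphic at infinity and independent of $N$. By Cauchy's estimates, this expansion can be differentiated term by term.

If $j$ is primitive, the only monomial in $X$ with exponent $2\mu_j$ is $X_j$ itself. Hence $c_{2\mu_j}(L)=\partial_{X_j}Z(1/L,0)$. By Lemmas~\ref{l:exact} and~\ref{l:modes}, this coefficient is non-zero for infinitely many primitive $j$.

Suppose that $E_\sigma$ is differentially algebraic. Then so is $z$, say $\mathcal P(z)=0$. Substituting the formal expansion $\hat z$ into $\mathcal P$ gives an expansion of the zero function. All its coefficients vanish, because a non-zero element of $\mathcal K$ is asymptotic to a multiple of a power of $L$. Thus $\mathcal P(\hat z)=0$, which contradicts Lemma~\ref{l:ost}.
\end{proof}

To return to the GMRF, we need that closed-form curves are locally differentially algebraic. The proof is a standard desingularization, in the manner of \cite{Wilkie}.

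\begin{lemma}\label{l:cross}
Let $\theta$ be regular and let $Y\subset\R^2$ be a closed-form set of dimension at most one. Then $\{\ell>0\mid(\ell,\Lambda_\theta(\ell))\in Y\}$ is locally finite.
\end{lemma}
\begin{proof}
It suffices to treat each of the finitely many analytic functions $\Lambda_q$. By (F1), the set of $\ell$ in a compact interval with $(\ell,\Lambda_q(\ell))\in Y$ is finite or contains an interval. Assume the latter. By cell decomposition, the graph of $\Lambda_q$ over a smaller interval is closed-form. By (F2), it is the image under $u\mapsto(u_1,u_2)$ of the zero set of some $p\in\mathcal O$.

The ring $\mathcal O$ is Noetherian and closed under partial differentiation. Choose an ideal $\mathfrak p\ni p$ that is maximal subject to $u_1$ taking uncountably many values on its zero set $V$. Let $k\ge0$ be the largest integer for which some $p_1,\dots,p_k\in\mathfrak p$ have a $k\times k$ Jacobian minor $\delta\notin\mathfrak p$, with $\delta=1$ if $k=0$. Consider the analytic manifold $M=\{p_1=\dots=p_k=0,\ \delta\ne0\}$. By the maximality of $\mathfrak p$, the coordinate $u_1$ takes only countably many values on $V\cap\{\delta=0\}$, and hence uncountably many on $V\cap M$.

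For each variable $u_j$ not used in forming $\delta$, let $D_jg$ be the Jacobian minor of $(p_1,\dots,p_k,g)$ obtained by adjoining $u_j$. The derivations $D_j$ of $\mathcal O$ span the tangent spaces of $M$. They preserve $\mathfrak p$, by the choice of $k$. The restriction to $M$ of any element of $\mathfrak p$ thus vanishes to infinite order at each point of $V\cap M$. So $V\cap M$ is a union of connected components of $M$. There are only countably many components, so $D_ju_1\neq0$ at some point of $V\cap M$, for some $j$.

The integral curve of $D_j$ through this point lies locally in $V$ and can be parametrized by $\ell=u_1$. Along it, $u_2=\Lambda_q(\ell)$ and $d/d\ell=(D_ju_1)^{-1}D_j$. The restrictions of the elements of $\mathcal O$ therefore generate a finitely generated field that contains $\Lambda_q$ and all its derivatives. By (\ref{e:para}), this contradicts Theorem~\ref{t:para}.
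\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
1. For $h,\ell>0$, set $G(h,\ell)=h^{-2}\big(F(1/h,\ell/h)-C(\theta)\big)$. Let $Y$ be the set of $(\ell,y)$ such that $(0,\ell,y)$ lies in the closure of the graph of $G$. This set is closed-form, and $\dim Y\le1$ by (F1). If $\ell$ is exceptional, Lemma~\ref{l:two} gives $G(1/n_1,n_2/n_1)\to\Lambda_\theta(\ell)$ along some sequence with ratio $\ell$. Hence $(\ell,\Lambda_\theta(\ell))\in Y$, and Lemma~\ref{l:cross} applies.

2. Intersecting the fibers of $S$ with $[-1,1]^5$ does not increase the error, so we may assume that they lie in this cube. For a unit vector $\theta$, define $r_\theta\ge0$ by
\[
r_\theta(x_1,x_2)^5=\int_0^\infty5s^4\,\mathbf 1(s\theta\in S_{x_1,x_2})\,ds.
\]
By cell decomposition, the right-hand side is piecewise a finite signed sum of fifth powers of closed-form endpoints. So $F_\theta=1-1/r_\theta$, set to zero where $r_\theta=0$, is closed-form. Polar coordinates and (\ref{e:ray}) give
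\[
\vol(S_{n_1,n_2}\triangle\Theta_{n_1,n_2})\ge\frac15\int_{\|\theta\|=1}\big|r_\theta(n_1,n_2)^5-(1-\lambda_{n_1,n_2}(\theta))^{-5}\big|\,d\theta.
\]
Let $\ell$ be exceptional for the volume. By Fatou's lemma, for almost every $\theta$ the integrand is $o(1/n)$ along some sequence with ratio $\ell$. Since $1-\lambda_{n_1,n_2}(\theta)$ has a positive limit, $\ell$ is then exceptional for $|\lambda_{n_1,n_2}(\theta)-F_\theta|$.

Suppose that a compact interval contains an infinite sequence of distinct ratios that are exceptional for the volume. Almost every unit vector is regular by Lemma~\ref{l:regular}, and a countable union of null sets is null. So all these ratios are exceptional for a single regular $\theta$, which contradicts part~1.
\end{proof}

\begin{remark}
In part~1, neither restriction can simply be dropped. If $\rho_{12}=\rho_{21}$, diagonalizing $W+W\T$ and using the concavity of $\Phi$ gives the exact closed form $\lambda_{n_1,n_2}=\min\{\Phi(\chi),\Phi(-\chi)\}$. For regular $\theta$, any finite set of ratios is exceptional for $F=C(\theta)+n_1^{-2}g(n_2/n_1)$, where $g$ is a polynomial interpolating $\Lambda_\theta$ on that set.
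\end{remark}

\section{Assessment of the Rate of Convergence}\label{s:rate}
The order in Theorem~\ref{t:main} is attained. By (\ref{e:ray}) and (\ref{e:upper}), the closed forms $F=C(\theta)$ and $\Theta_\infty=\{\theta\mid C(\theta)>0\}$ have error $O(1/n)$ along every sequence with ratio $\ell$.

We next consider the approximation of \cite{MF}. The minimum eigenvalue under toroidal boundary conditions is
\[
\widetilde\lambda_{n_1,n_2}(\theta)=\min\Big\{\Phi(e^{i\xi_1}+e^{i\xi_2})\ \Big|\ \xi\in\tfrac{2\pi}{n_1}\Z\times\tfrac{2\pi}{n_2}\Z\Big\}.
\]
This is a minimum over integer indices, so it is not covered by Theorem~\ref{t:main}. The corner singularity gives a direct bound, without exceptional ratios.

\begin{proposition}\label{p:torus}
Let $\theta$ be regular and let $\mathcal I\subset(0,\infty)$ be compact. There are $c,c'>0$ such that, for all sufficiently large lattices with $n_2/n_1\in\mathcal I$,
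\[
c/n\le\lambda_{n_1,n_2}(\theta)-\widetilde\lambda_{n_1,n_2}(\theta)\le c'/n.
\]
In particular, on these lattices the toroidal test accepts $\theta$ only if $\theta$ is valid.
\end{proposition}
\begin{proof}
The upper bound follows from (\ref{e:upper}) and $\widetilde\lambda_{n_1,n_2}\ge C$. If the lower bound fails, then $\limsup n(\lambda_{n_1,n_2}-\widetilde\lambda_{n_1,n_2})\le0$ along a sequence with some ratio $\ell\in\mathcal I$. Choose a minimizer $\xi^*$ with $\Lambda_q(\ell)=\Lambda_\theta(\ell)$. Shift the frequency grid by $-\xi^*$ and multiply it by $n_1$. Along a subsequence, it converges to a translate $\mathcal L$ of $2\pi\Z\times(2\pi/\ell)\Z$. Hence $\limsup n_1^2(\widetilde\lambda_{n_1,n_2}-C)\le\min_{\mathcal L}q$.

The functions $\ell^{-1/2}e^{i\zeta\cdot x}$, $\zeta\in\mathcal L$, are an orthonormal basis of $L^2(\Omega_\ell)$. Let $c_\zeta$ be the coefficients of the normalized minimizer in the definition of $\Lambda_q(\ell)$. As it lies in $H_0^1$, we have $\Lambda_q(\ell)=\sum_\zeta q(\zeta)|c_\zeta|^2\ge\min_{\mathcal L}q$. Equality would make the minimizer a finite sum of exponentials, which (\ref{e:corner}) excludes. The inequality is thus strict, and Lemma~\ref{l:two} gives a contradiction.
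\end{proof}

The errors observed in \cite{MF} depend on the parity of $n_1$ and $n_2$. This suggests admitting terms such as $(-1)^{n_1}$, $\lfloor\alpha n_1\rfloor$ or $\cos(\alpha n_1+\beta n_2)$. All of them can be expressed through fractional parts of linear forms. Such terms do not yield a better rate either.

\begin{proposition}
Let $\theta$ be regular and let $F:\R^{2+k}\to\R$ be closed-form. Let $\omega(n_1,n_2)\in[0,1)^k$ be the vector of fractional parts of $k$ fixed real linear forms in $(n_1,n_2)$. Then the set of $\ell$ for which
\[
\lambda_{n_1,n_2}(\theta)-F(n_1,n_2,\omega(n_1,n_2))=o(1/n)
\]
holds along every sequence with ratio $\ell$ is locally finite.
\end{proposition}
\begin{proof}
The closure of $\omega(\Z^2)$ in $(\R/\Z)^k$ is a compact group, of dimension $d$ say. Choose a small open subset on which each coordinate is either identically zero or never zero, and which is represented in $[0,1)^k$ by a relatively open $d$-dimensional box $\mathcal U$.

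By compactness, finitely many translates of any non-empty open subset by elements of $\omega(\Z^2)$ cover the group. Every point of $\Z^2$ is thus within bounded distance of a point that $\omega$ maps into this subset. Consequently, for all $\ell>0$ and $u\in\mathcal U$, there is a sequence with ratio $\ell$ along which $\omega$ stays in $\mathcal U$ and tends to $u$.

The graph of $h^{-2}(F(1/h,\ell/h,u)-C)$ over $h,\ell>0$, $u\in\mathcal U$, has dimension $d+2$. The part of its closure at $h=0$ has dimension at most $d+1$. For some $u\in\mathcal U$, the slice $Y_u\subset\R^2$ of this part therefore has dimension at most one. By Lemma~\ref{l:two}, every $\ell$ in the statement satisfies $(\ell,\Lambda_\theta(\ell))\in Y_u$, and Lemma~\ref{l:cross} applies.
\end{proof}

Theorem~\ref{t:main} leaves room for a formula tailored to square lattices, or for one whose constants are refitted for each lattice. We now bound the worst-case error of such formulas on square lattices.

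\begin{theorem}\label{t:square}
There is an absolute constant $c>0$ with the following property. Let $K\ge1$ be an integer, $m\ge3K+11$ and $n=m^2$. If $S\subset\R^5$ meets every circle in at most $K$ connected components, then there is $\theta\in S\,\triangle\,\Theta_{m,m}$ with
\[
|\lambda_{m,m}(\theta)|\ge\frac{c}{K^{12}\,n}.
\]
\end{theorem}

By (F1), the sets obtained from one closed-form formula by varying its real constants satisfy the hypothesis with a common $K$. Again the order $1/n$ is attained by $\Theta_\infty$, because of (\ref{e:upper}).

\begin{proof}
Put $M=m+1$. For a fixed $\phi>0$, consider the circle of parameters $\theta_\alpha$ given by
\[
\rho_{11}=\rho_{22}=-\tfrac14\cos\alpha,\qquad\rho_{12}=-\rho_{21}=\tfrac14\sin\alpha.
\]
In the orthonormal basis $(1,-i)\T/\sqrt2$, $(-i,1)\T/\sqrt2$, the matrix $A$ is unchanged and $B=-\frac14\operatorname{diag}(e^{i\alpha},e^{-i\alpha})$. The matrix $D=\operatorname{diag}(e^{i\alpha(k_1+k_2)})$ satisfies $D^*WD=e^{i\alpha}W$. Hence $Q_{m,m}(\theta_\alpha)$ is unitarily equivalent to
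\[
\begin{pmatrix}H&\phi D^2\\ \phi D^{-2}&H\end{pmatrix},\qquad H=I-\tfrac14(W+W\T).
\]
The minimum eigenvalue of $H$ is $\lambda_0=1-\cos(\pi/M)$, and its eigenvector is a product of sines. The gap to the next eigenvalue is $\Gamma=\sin\frac{3\pi}{2M}\sin\frac{\pi}{2M}\ge3/M^2$. On the two-dimensional lowest eigenspace of $\operatorname{diag}(H,H)$, the off-diagonal part compresses to a matrix with eigenvalues $\pm\phi|g(\alpha)|^2$, where
\[
g(\alpha)=\frac1M\sum_{k=0}^{M-1}\Big(1-\cos\frac{2\pi k}{M}\Big)e^{2i\alpha k}.
\]

Take the $2K+2$ points $\alpha=\pi p/M$ with $p=2,\frac52,3,\dots,K+\frac52$. The sum defining $g$ splits into three geometric sums. For integer $p$ they all vanish. For half-integer $p$ they have the form $1+i\cot a$, so
\[
|g(\alpha)|=\frac1{2M}\Big|\cot\Big(\alpha+\frac\pi M\Big)-2\cot\alpha+\cot\Big(\alpha-\frac\pi M\Big)\Big|\ge\frac1{2\pi(K+4)^3}.
\]
Here we used $\cot''a\ge a^{-3}$ for $0<a\le\pi(K+4)/M\le\pi/3$.

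Set $\varepsilon=(2\pi)^{-2}(K+4)^{-6}$ and $\phi=\varepsilon\Gamma/4$. For half-integer $p$, we obtain $\lambda_{m,m}(\theta_\alpha)\le\lambda_0-\varepsilon^2\Gamma/4$. For integer $p$, consider a unit vector whose component orthogonal to the lowest eigenspace has norm $x$. Its Rayleigh quotient is at least
\[
\lambda_0+(\Gamma-\phi)x^2-2\phi x\ge\lambda_0-2\phi^2/\Gamma=\lambda_0-\varepsilon^2\Gamma/8.
\]
Let $\lambda_*=\lambda_0-3\varepsilon^2\Gamma/16$, so that $0<1-\lambda_*<2$. By (\ref{e:ray}),
\[
\lambda_{m,m}\Big(\frac{\theta_\alpha}{1-\lambda_*}\Big)=\frac{\lambda_{m,m}(\theta_\alpha)-\lambda_*}{1-\lambda_*}.
\]
At the $2K+2$ chosen points of the rescaled circle, these values alternate in sign and have modulus at least $\varepsilon^2\Gamma/32\ge cK^{-12}/n$. If $S$ classified all these points correctly, it would meet the circle in at least $K+1$ components.
\end{proof}

\section{Discussion and Outlook}\label{s:disc}
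The order $1/n$ observed in \cite{MF} is the best that a closed form can achieve, at every regular parameter and all aspect ratios outside a locally finite set. Two features of the model produce the obstruction: the asymmetry $\rho_{12}\neq\rho_{21}$ and the inequality $\rho_{11}\neq\rho_{22}$. Together they force a mixed term in the Hessian of Lemma~\ref{l:regular}, and this term shears the rectangle into a parallelogram.

The results restrict formulas and place no restriction on numerical algorithms. Indeed, for a fixed regular $\theta$ and bounded aspect ratios, Lemma~\ref{l:two} shows that $C(\theta)+n_1^{-2}\Lambda_\theta(n_2/n_1)$ has error $o(1/n)$. By (\ref{e:para}), this correction requires only one special function of two variables, namely $E_\sigma(b)$. By Theorem~\ref{t:para}, that function is not differentially algebraic in $b$, in contrast to Bessel functions, hypergeometric functions and elliptic functions.

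Two questions remain open. First, the parameters used in Theorem~\ref{t:square} vary with the lattice, and we do not know whether the ratio $\ell=1$ can be exceptional for the volume. This leads to the first eigenvalue of a rhombus as a function of its angle, to which our expansion in the side length does not apply. Second, the exponent $12$ in Theorem~\ref{t:square} has not been optimized. Its best value would quantify how much accuracy can be gained by making a formula more complex.

\end{document}
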